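# Time-Varying Distributed Control from Non-Separable Contraction Metrics on Networks with an Actuated Backbone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper removes the separability and sparsity constraints from the convex conditions for distributed tracking given by Stein Shiromoto, Revay and Manchester. Each input matrix is assumed to depend only on its own node, and the communication graph is assumed to have an *actuated backbone*. For example, the network may be strongly connected with constant nonzero input matrices. Every bounded control contraction metric then yields a smooth, memoryless feedback that reads only local and neighbouring states and targets. The feedback is time-varying and is designed for a prescribed, possibly growing, bound on the target. It achieves the centralized exponential rate from almost every initial state, with no growth condition on the dynamics. The overshoot is arbitrarily close to the centralized one outside a set of arbitrarily small measure. It is so everywhere if the squared distance is smooth or the differential gain is integrable. For constant input matrices and at least two actuated nodes, the graph condition is necessary for this guarantee.

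## I. Introduction

In a large network, an actuator can usually observe only a few nearby nodes. A central design question is how much of the capability of centralized feedback survives this restriction.

Control contraction metrics (CCMs) reduce centralized nonlinear tracking to a pointwise linear matrix inequality (LMI) [2]. Stein Shiromoto, Revay and Manchester [1, Theorem 1], extending [3], showed that the resulting controller is distributed if the gain is sparse and the metric is *separable*, i.e. a sum of metrics on the individual nodes. Separability is a strong requirement. It forces every unactuated node to be contracting by itself, however much communication is available.

For linear systems, the block-diagonal restriction has been relaxed by sparsity invariance [4] and by other structured LMIs [5], [6]. These conditions are in general only sufficient. For nonlinear systems, [7] and [8] simplify the implementation of CCM controllers, but do not turn an unstructured design into one that respects a prescribed graph.

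A different approach uses time-varying feedback. Anderson and Moore [9] showed that it can remove fixed modes of linear systems, and Miller and Davison [10] used periodic dynamic controllers to approach centralized LQR performance. Costello and Egerstedt [11] realized global linear maps by local time-varying interactions.

The work closest in method to ours is that of Michalowsky, Gharesifard and Ebenbauer [12] on distributed optimization. They express non-local vector fields as Lie brackets of local ones, and approximate the brackets by oscillations [13], [14]. We use the same idea. We also use oscillations that vanish at zero error, as in extremum seeking [15].

Standard averaging estimates hold on compact sets. They do not give a global result when the dynamics grow quickly, because the frequency must then increase with errors that most nodes cannot see. Our main technical contribution resolves this difficulty. A large error triggers a chain of relatively small displacements along the network, which switch on faster oscillations and are then undone.

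Our results are as follows.

1. On networks with an actuated backbone, the LMI of [1] suffices with **no structure on the metric or the gain** (Theorem 1). The feedback is smooth and memoryless, but uses a common clock and a bound on the target. Convergence at the centralized rate holds from almost every initial state. It holds from every initial state, with uniform overshoot, if the squared distance is smooth or the gain is integrable.
2. For constant input matrices and at least two actuated nodes, no other communication graphs permit such a theorem (Theorem 2).
3. We give a polynomial network to which Theorem 1 applies although no separable CCM exists. For this network, neither the clock nor the target bound can be dropped (Section V).

## II. Preliminaries and Problem Formulation

### A. Notation

Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean or induced norm. For a vector field $h$, we write $\partial_h$ for the directional derivative and
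$$L_hM=\partial_hM+\tfrac{\partial h}{\partial x}^TM+M\tfrac{\partial h}{\partial x}.$$

### B. Networked System Definition

We consider $N$ nodes with smooth dynamics
$$\dot x_i=f_i(x)+b_i(x_i)u_i,\qquad x_i\in\mathbb R^{n_i},\quad u_i\in\mathbb R^{m_i}. \tag{1}$$
The stacked system is $\dot x=f(x)+B(x)u$ on $\mathbb R^n$. Node $i$ is *actuated* if $m_i>0$. The coupling through $f$ is arbitrary.

The directed communication graph $\mathscr G_c$ contains all self-loops. Node $i$ *sees* node $j$ if $(j,i)$ is an edge. The states seen by $i$ are collected in $\vec x_i$.

### C. Problem Statement

A *target* $(x^\star,u^\star)$ is a forward-complete solution of (1) with locally essentially bounded input. Given a nondecreasing $R:[0,\infty)\to(0,\infty)$, the target is *$R$-bounded* if $|x^\star(t)|,|u^\star(t)|\le R(t)$ almost everywhere. Every target is $R$-bounded for some $R$.

**Definition 1.** A feedback is *admissible* if it has the form
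$$u_i=u_i^\star+k_i(t,\vec x_i,\vec x_i^\star)$$
with every $k_i$ smooth.

Apart from the argument $t$, this is the information pattern of [1]. The controllers have no internal states and send no additional messages.

Writing $\xi=x-x^\star$, we seek an admissible feedback for which
$$|\xi(t)|\le Ce^{-\lambda t}|\xi(0)|,\qquad t\ge0. \tag{2}$$

### D. Control Contraction Metrics

Let $A=\partial(f+Bu)/\partial x$ and $\dot W=\partial_{f+Bu}W$. The CCM condition with rate $\lambda>0$ asks for smooth $W(x)\succ0$ and $Y(x)$ such that
$$-\dot W+AW+WA^T+BY+(BY)^T+2\lambda W\prec0\quad\text{for all }x,u. \tag{3}$$
The metric $M=W^{-1}$ is *bounded* if, after scaling $W$ and $Y$, we have $I\preceq M\preceq\chi^2I$ for a constant $\chi$. The centralized design of [2] has rate $\lambda$ and overshoot $\chi$.

Since (3) is affine in $u$, it is equivalent, with $K=YM$, to
$$L_bM=0\ \text{ for each column } b\text{ of }B,\qquad L_fM+MBK+(MBK)^T+2\lambda M\prec0. \tag{4}$$
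For separable $M$, the off-diagonal blocks of $L_bM=0$ force $b_i$ to depend only on $x_i$. Thus every system covered by [1, Theorem 1] has the form (1).

We recall some standard Riemannian geometry [16]. Let $d(x,x^\star)$ be the distance of a bounded metric $M$, so that $|\xi|\le d\le\chi|\xi|$. The function $V=d^2/2$ is locally Lipschitz. It is smooth near the diagonal $x=x^\star$, and its Hessian in $x$ equals $M$ on the diagonal.

Let $\gamma:[0,1]\to\mathbb R^n$ be a minimal geodesic from $x^\star$ to $x$. Move its endpoints by adding an affine function of $s$ to $\gamma(s)$. Half the energy of the resulting curve is a smooth function of the endpoints that touches $V$ from above. Its gradient is $(M\gamma_s(1),-M\gamma_s(0))$, and its second derivatives are locally uniformly bounded. Hence $V$ is locally semiconcave, and $\nabla_xV=M\gamma_s(1)$ wherever this gradient exists.

Along a geodesic, $\frac{d}{ds}(\gamma_s^TMh)=\frac12\gamma_s^T(L_hM)\gamma_s$. By (4), the vector $y=B^TM\gamma_s$ is therefore independent of $s$. Along a solution of $\dot x=f+B(u^\star+k)+\Delta$, it follows that for almost every $t$,
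$$\dot V\le\tfrac12\int_0^1\gamma_s^T(L_fM)\gamma_s\,ds+y^Tk+\chi d|\Delta|. \tag{5}$$

By (4) and compactness, there is a nondecreasing $\bar\rho\ge0$ such that
$$\tfrac12L_fM+\lambda M\preceq\bar\rho(r)MBB^TM\qquad\text{for }|x|\le r.$$
Thus, for every $\rho\ge\bar\rho(|x^\star|+\chi|\xi|)$,
$$\dot V\le-2\lambda V+y^T(k+\rho y)+\chi d|\Delta|. \tag{6}$$

## III. Convex Design without Structural Constraints

We replace the constraints on $W$ and $Y$ by a condition on the network.

**Definition 2.** An *actuated backbone* is a set $\mathscr B$ of at least two nodes such that:

1. $b_j$ is constant and nonzero for every $j\in\mathscr B$;
2. the subgraph of $\mathscr G_c$ induced by $\mathscr B$ is strongly connected;
3. every node is seen by a node of $\mathscr B$, and every actuated node sees a node of $\mathscr B$.

**Theorem 1.** *Suppose that (1) has an actuated backbone, and that $W,Y$ satisfy (3) with $I\preceq W^{-1}\preceq\chi^2I$. No structure is imposed on $W$ or $Y$. For every bound $R$ and every $\varepsilon>0$, there is an admissible feedback with the following property.*

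*For each $R$-bounded target, there is a measurable $J:\mathbb R^n\to[0,\infty]$ with $\int_{\mathbb R^n}J\,dx\le\varepsilon$ such that every solution with $J(x(0))<\infty$ is forward complete and satisfies*
$$|\xi(t)|\le\chi\,e^{\varepsilon+J(x(0))}\,e^{-\lambda t}|\xi(0)|,\qquad t\ge0. \tag{7}$$

*If $d^2$ is smooth, or if $K=YW^{-1}$ is the Jacobian of a smooth map, the feedback can be chosen so that $J\equiv0$. Then (2) holds from every initial state with $C=\chi e^\varepsilon$.*

In general, $J$ is finite almost everywhere, and $J\le\sqrt\varepsilon$ outside a set of measure at most $\sqrt\varepsilon$. The function $d^2$ is smooth for all constant metrics and, more generally, for metrics of nonpositive sectional curvature.

The proof rests on the next proposition, which is proved in Section IV. Let $F_k(t,\xi,x^\star,u^\star)$ be the right-hand side of the error dynamics under $u=u^\star+k$. For a constant $R$ and a function $\Delta$ of the same arguments, put
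$$\|\Delta\|=\int_0^1\sup\big\{|\partial\Delta/\partial\xi|:\ \xi\in\mathbb R^n,\ |x^\star|,|u^\star|\le R\big\}\,dt .$$

**Proposition 1.** *Suppose that (1) has an actuated backbone. Let $k(\xi,x^\star)$ be smooth, with $k(0,x^\star)=0$, and suppose that $\operatorname{tr}\big(B(x^\star)\frac{\partial k}{\partial\xi}(0,x^\star)\big)$ is constant. Let $R>0$ and $0<\eta<1$.*

*There are an admissible feedback $\tilde k$ on $0\le t\le1$ and a smooth family of diffeomorphisms $P(t,\cdot,x^\star)$ of $\mathbb R^n$, for $|x^\star|\le R$, such that:*

1. *$|P(t,\xi,x^\star)-\xi|\le\eta|\xi|$, and $P$ is the identity at $t=0$ and $t=1$;*
2. *along every $R$-bounded target, $P$ transforms $F_{\tilde k}$ into $F_k+\Delta$, where $\Delta$ is smooth, vanishes at zero error, and satisfies $\|\Delta\|\le\eta$;*
3. *on each bounded set of $(\vec x_i,\vec x_i^\star)$, the function $\tilde k_i$ vanishes for $t$ near $0$ and $1$.*

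*Proof of Theorem 1.*

*Step 1: A smooth centralized feedback.* Choose a smooth, locally finite partition of unity $\{\pi_\mu\}_{\mu\ge0}$ in $(x,x^\star)$ as follows. The function $\pi_0$ equals one near the diagonal and is supported in an open set where $V$ is smooth. The other functions have compact support.

For each integer $\ell\ge1$, put
$$\rho_\ell(\xi,x^\star)=\frac{\varrho_\ell(\xi)}{\operatorname{tr}(B^TMB)(x^\star)}.$$
The denominator is positive because $B\ne0$. Choose the smooth positive function $\varrho_\ell$ so that $\rho_\ell\ge\bar\rho(R(\ell)+\chi|\xi|)$ whenever $|x^\star|\le R(\ell)$.

Let $V_{\ell0}=V$. For $\mu\ge1$, let $V_{\ell\mu}$ be a mollification of $V$ with radius at most one. The radii are fixed in Step 4. Define
$$k^\ell=-\rho_\ell B^T\sum_\mu\pi_\mu\nabla_xV_{\ell\mu}.$$
This feedback satisfies the hypotheses of Proposition 1, with trace $-\varrho_\ell(0)$.

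*Step 2: Distributed realization.* Choose $\eta\in(0,1)$ with $e^{\chi\eta}/(1-\eta)\le e^\varepsilon$. Apply Proposition 1 to $k^\ell$ on $[\ell-1,\ell]$, with bound $R(\ell)$ and accuracy $2^{-\ell}\eta$. By property 3, the resulting feedbacks join smoothly.

Fix an $R$-bounded target. The transformed state $\hat x=x^\star+P(t,\xi,x^\star)$ satisfies $\hat x(0)=x(0)$ and, on $[\ell-1,\ell]$,
$$\dot{\hat x}=f(\hat x)+B(\hat x)\big(u^\star+k^\ell(\hat x-x^\star,x^\star)\big)+\Delta. \tag{8}$$
Here $|\partial\Delta/\partial\hat x|\le D(t)$, with $\int_0^\infty D\,dt\le\eta$. Write $d(t)=d(\hat x(t),x^\star(t))$. Then $|\Delta|\le Dd$ and $|\xi|\le d/(1-\eta)$.

*Step 3: The error bound.* Zero error is invariant, so suppose $d(0)>0$. For each $t$, the flow of (8) is a diffeomorphism between open sets. By Fubini's theorem, for almost every initial state, $\nabla_xV$ exists along the solution at almost every time. Set $J=\infty$ at the remaining initial states. Along all other solutions, (6) gives
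$$\frac{d}{dt}\log\big(e^{\lambda t}d\big)\le\chi D+\sum_{\mu\ge1}\Gamma_{\ell\mu},\qquad 
\Gamma_{\ell\mu}=\frac{\pi_\mu\rho_\ell|y|}{d^2}\,\big|B^T\nabla_x(V_{\ell\mu}-V)\big|. \tag{9}$$

Call $t$ a *record time* if $e^{\lambda t}d(t)=\max_{s\le t}e^{\lambda s}d(s)$. Let $T_\ell$ be the set of record times in $[\ell-1,\ell]$ within the interval of existence. Define
$$J(x(0))=\sum_{\ell,\mu\ge1}\int_{T_\ell}\Gamma_{\ell\mu}(\hat x(t),x^\star(t))\,dt .$$

The running maximum is locally absolutely continuous. Its derivative is zero off the record times, and agrees almost everywhere on them with that of $e^{\lambda t}d$. Hence
$$e^{\lambda t}d(t)\le e^{\chi\eta+J(x(0))}d(0).$$
When $J(x(0))<\infty$, this excludes finite escape and proves (7).

*Step 4: The integral of $J$.* We use a bounded-compression argument, as in the theory of flows of nonsmooth vector fields [17]. Suppose that $t\in T_\ell$ and $(\hat x(t),x^\star(t))\in\operatorname{supp}\pi_\mu$. Then
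$$d(s)\le e^{\lambda\ell}\max_{\operatorname{supp}\pi_\mu}d\qquad\text{for all }s\le t.$$
The whole past therefore lies in a compact set determined by $\ell$ and $\mu$.

The divergence of (8) contains second derivatives of the $V_{\ell'\mu'}$ only through the terms
$$-\rho_{\ell'}\pi_{\mu'}\operatorname{tr}\big(BB^T\nabla_x^2V_{\ell'\mu'}\big).$$
Mollification preserves local Lipschitz bounds and local upper bounds on the Hessian. Up to time $t$, the divergence is thus at least $-C_{\ell\mu}-nD(s)$. The constant $C_{\ell\mu}\ge0$ is independent of all the radii, of the target, and of $\Delta$.

By Liouville's formula, the Jacobian determinant of the flow at time $t$ is at least $e^{-\ell C_{\ell\mu}-n}$. Changing variables gives
$$\int J\,dx\le\sum_{\ell,\mu\ge1}e^{\ell C_{\ell\mu}+n}\sup_{|x^\star|\le R(\ell)}\int\Gamma_{\ell\mu}(x,x^\star)\,dx. \tag{10}$$

Each supremum tends to zero with the corresponding radius. To see this, take radii tending to zero and points $x_p^\star\to x^\star$. Both $V_{\ell\mu}(\cdot,x_p^\star)$ and $V(\cdot,x_p^\star)$ converge locally uniformly to $V(\cdot,x^\star)$, with common local Lipschitz and semiconcavity constants. When finite convex functions converge on an open convex set, their gradients converge almost everywhere [18, Theorems 24.5 and 25.5]. The same therefore holds for these two sequences. The other factors in $\Gamma_{\ell\mu}$ are bounded, since $\operatorname{supp}\pi_\mu$ is compact and avoids the diagonal. Dominated convergence proves the claim.

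We can thus choose the radii, before performing Step 2, so that (10) is at most $\varepsilon$.

*Step 5: The two special cases.* If $V$ is smooth, take $\pi_0\equiv1$. Then (9) holds for every solution with an empty sum, so $J\equiv0$.

If $K=\partial\varphi/\partial x$, use instead
$$k^\ell=\varphi(x)-\varphi(x^\star)-\pi_0\,\frac{c_\ell+\operatorname{tr}(BK)(x^\star)}{\operatorname{tr}(B^TMB)(x^\star)}\,B^T\nabla_xV,$$
where the constant $c_\ell$ makes the fraction nonnegative for $|x^\star|\le R(\ell)$. The trace in Proposition 1 is $-c_\ell$. Since
$$y^T\big(\varphi(x)-\varphi(x^\star)\big)=\int_0^1\gamma_s^TMBK\gamma_s\,ds,$$
inequalities (4) and (5) give (9) with an empty sum along every solution. ∎

**Remark 1.** Theorem 1 does not replace [1, Theorem 1] in every respect. That theorem needs no backbone, clock or target bound, and states one overshoot constant for almost all initial states. Outside the two special cases, we obtain a uniform constant only off a set of arbitrarily small measure. On the other hand, our closed loop has unique solutions, and we make no assumption on the time spent at the cut locus (cf. [2, Section III]).

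**Remark 2.** The off-line design uses the full model. The gains and frequencies may be very large, and we claim no bound on them.

### A. Necessity of the Graph Condition

**Theorem 2.** *Fix $\mathscr G_c$ and a set $\mathscr A$ of at least two nodes. Consider all systems (1) whose actuated nodes are exactly $\mathscr A$, with constant nonzero input matrices. The conclusion of Theorem 1 holds for every such system with a bounded CCM if and only if $\mathscr A$ is an actuated backbone.*

*Proof.* Sufficiency is Theorem 1. Suppose $\mathscr A$ is not a backbone. For $i\in\mathscr A$, let $\mathscr A_i$ be the set of nodes with a path to $i$ inside $\mathscr A$. Either $\mathscr A$ is not strongly connected, or some node is seen by no member of $\mathscr A$. In both cases, there are $i\in\mathscr A$ and a node $l$ seen by no member of $\mathscr A_i$.

Give each node a scalar state, with $\dot w_j=u_j$ for $j\in\mathscr A$ and $\dot w_j=-2w_j$ otherwise. Give node $l$ an additional state with $\dot z=z+w_i$. This linear system is stabilizable, so (3) has a constant solution for some $\lambda>0$.

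Take the zero target and any admissible feedback. The nodes of $\mathscr A_i$, together with the unactuated nodes other than $l$, form a closed subsystem. Hence $w_i(\cdot)$ does not depend on $z(0)$, and solutions that differ only in $z(0)$ separate like $e^t$. Each line parallel to the $z$-axis therefore contains at most one initial state whose solution converges to zero. Such states form a null set. ∎

## IV. Distributed Realization of Centralized Controllers

This section proves Proposition 1. We first write centralized feedback in terms of brackets of local feedback. We then replace the brackets by oscillations, on successively larger balls.

### A. Relaying by Lie Brackets

A *field* is a smooth map $X(\xi,x^\star)\in\mathbb R^n$ with $X(0,x^\star)=0$, regarded as a vector field in $\xi$. Write $X'=\partial X/\partial\xi$ and $[X,Y]=Y'X-X'Y$. In this section $Y$ denotes a field. The *trace* of $X$ is $\operatorname{tr}X'(0,x^\star)$. Every bracket has trace zero.

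For $j\in\mathscr B$, fix a unit vector $g_j\in\mathbb R^n$ in the range of the $j$th block column of $B$, and put $w_j=g_j^T\xi$. Translation along $g_j$ leaves $B$ unchanged. We use four classes of fields.

- An *input field* has the form $B(x^\star+\xi)k$, with $k$ smooth and $k(0,x^\star)=0$. Its support means the support of the chosen $k$.
- A *relay field* is an input field of the form $\sum_{j\in\mathscr B}p_jg_j$.
- An input field is *$\theta$-local* if each $k_i$ depends only on the nodes seen by $i$, and vanishes when all those nodes satisfy $|\xi_j|\le\theta$.
- An input field is *$r$-remote* if $k=0$ for $|\xi|\le r$.

The bracket of a relay field with an input field is an input field. Let $\mathcal L_\theta$ be the smallest linear space that contains the $\theta$-local fields and is closed under brackets with its own relay fields. Its elements vanish for $|\xi|\le\theta$.

Fix a smooth $\beta:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$.

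**Lemma 1.** *An input field $Bk$ is a limit of elements of $\mathcal L_\theta$, with all derivatives converging uniformly on compact sets, in each of these cases:*

*(a) $\theta>0$, and $k=0$ wherever $|\xi_j|\le4\theta$ for some $j\in\mathscr B$;*

*(b) $\theta=0$, and $Bk$ has constant trace.*

*Proof.* Put $\beta_j=\beta(|\xi_j|/\theta)$ in case (a), and $\beta_j=1$ in case (b). Choose orthonormal coordinates at the nodes so that the $w_j$ are among the error coordinates. Denote the other error coordinates by $z$.

*Products.* Fix $o\in\mathscr B$. By Definition 2, there is a spanning tree rooted at $o$ in which every parent belongs to $\mathscr B$ and sees its children. For a subtree $T$ containing $o$, consider
$$Z=\Big(\prod_{l\in T}\phi_l(\xi_l,x_l^\star)\Big)g_o .$$
In case (a), assume that $\phi_j=0$ for $|\xi_j|\le2\theta$ whenever $j\in T\cap\mathscr B$. In case (b), assume that each $\phi_l$ is a monomial in $\xi_l$, nonconstant if $l$ has no child in $T$.

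We show that $Z\in\mathcal L_\theta$ by induction on $|T|$. If $T$ has depth at most one, $Z$ is $\theta$-local. Otherwise, choose a leaf $l$ with parent $j\ne o$. Form a product $\Psi$ by deleting $\phi_l$ and replacing $\phi_j$ by its antiderivative in $w_j$ that vanishes at $w_j=0$. This product satisfies the same assumptions on $T\setminus\{l\}$. Moreover,
$$Z=[\beta_j\phi_lg_j,\ \Psi g_o],$$
and the first entry is a $\theta$-local relay field. This completes the induction.

*Relay fields in case (a).* Each coefficient $p_j$ is unchanged on multiplication by $\prod_{i\in\mathscr B}\beta(|\xi_i|/(2\theta))$. Approximate $p_j$ by polynomials and multiply by this cutoff. The approximants are sums of the products just treated.

*Relay fields in case (b).* We already have every polynomial relay field that is independent of $x^\star$. Put $H_j=w_jg_j$. Let $s$ be a coordinate of $x^\star$, belonging to a node seen by $j\in\mathscr B$. Then $sH_j$ is $0$-local. For $o\ne j$,
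$$[sH_j,w_jg_o]=sw_jg_o,\qquad [sw_jg_o,w_og_j]=s(H_j-H_o).$$
Hence $sH_o\in\mathcal L_0$ for every $o\in\mathscr B$.

Now let $Z=q(x^\star)h(z)w^\alpha g_o$ be a monomial field, and let $\delta_{jo}$ be the Kronecker symbol. Since
$$[sH_j,Z]=(\alpha_j-\delta_{jo})sZ,$$
induction on the degree of $q$ gives $Z\in\mathcal L_0$ whenever $w^\alpha\ne w_o$. If $w^\alpha=w_o$ and $h$ is nonconstant, use $[hg_o,qw_o^2g_o]=2Z$. Finally, for $j\neq o$,
$$[qw_jg_o,w_og_j]=q(H_j-H_o).$$
Thus $\sum_oq_o(x^\star)H_o\in\mathcal L_0$ whenever the polynomials $q_o$ have constant sum.

This gives every polynomial relay field of constant trace. Given a smooth one, take polynomial approximants, subtract their values at $\xi=0$, and correct their traces by multiples of $H_o$. The corrections tend to zero.

*General input fields.* Consider a term $pb$ of $Bk$, where $b$ is a column at node $i$. Choose $j\in\mathscr B\setminus\{i\}$ seen by $i$, and $o\in\mathscr B\setminus\{j\}$. Put
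$$X=pg_j-qH_o,\qquad Y=\beta_jw_jb,\qquad q=(\partial_{g_j}p)(0,x^\star).$$
The field $Y$ is $\theta$-local. The relay field $X$ has trace zero, and $q=0$ in case (a). By the preceding steps, $[X,Y]$ is a limit of elements of $\mathcal L_\theta$. Also,
$$pb-[X,Y]=w_j(\partial_bp)g_j-qw_j(g_o^Tb)g_o .$$
Summing over the columns leaves a relay field. It has the required support in case (a), and the same trace as $Bk$ in case (b). It has therefore already been treated. ∎

### B. Averaging by Changes of Variables

From now on $t\in[0,1]$ and $|x^\star|,|u^\star|\le R$. A *system* is a smooth right-hand side $G(t,\xi,x^\star,u^\star)$ that vanishes at $\xi=0$. A field has *bounded support* if it vanishes for large $|\xi|$.

A *change of variables* is a smooth family $Q(t,\cdot,x^\star)$ of diffeomorphisms fixing zero, equal to the identity for large $|\xi|$ and at $t=0,1$. Its *displacement* is $\sup|Q-\xi|/|\xi|$. It transforms $G$ into
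$$Q_*G=\Big(\frac{\partial Q}{\partial t}+Q'G+\frac{\partial Q}{\partial x^\star}\big(f(x^\star)+B(x^\star)u^\star\big)\Big)\circ Q^{-1}.$$

A *step* from $G$ to $\tilde G$ consists of a change of variables $Q$, and its *defect* is $\Delta=Q_*\tilde G-G$. Discarding a term is a step with $Q$ the identity.

Steps can be composed. If $P_*G=F_k+\Delta_0$, then
$$(P\circ Q)_*\tilde G=F_k+\Delta_0+(P'\Delta)\circ P^{-1}. \tag{11}$$
The last term has norm at most $C_P\|\Delta\|$, with $C_P$ depending only on $P$. This is because $P$ is the identity for large $|\xi|$ and $\Delta$ vanishes at zero. Steps with displacements $\kappa_1,\kappa_2,\dots$ have composite displacement at most $\exp(\sum\kappa_i)-1$.

We say that a term *can be replaced* by a term of a given form if this can be done, in any system, by finitely many steps with arbitrarily small total defect. By (11), it suffices that each defect can be made arbitrarily small once the preceding steps are fixed.

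Part (a) of the next lemma is the integration by parts of [13], [14], written as a change of variables. Part (b) uses the conjugation idea of geometric control [19].

**Lemma 2.** *Let $X,Y$ be fields of bounded support, and let $c\in C_c^\infty(0,1)$.*

*(a) The term $c[X,Y]$ can be replaced by $\dot a_1X+\dot a_2Y$, with $a_1,a_2\in C_c^\infty(0,1)$ and arbitrarily small displacement.*

*(b) Let $Z$ be a finite sum of terms of the form $cY$. Suppose that, for some $\kappa>0$, the flow of $X$ satisfies $|\Phi^s(\xi)-\xi|\le\kappa|\xi|$ for $|s|\le1$. Then $Z$ can be replaced by*
$$\dot\sigma X+\tau\,\big((\Phi^1)'Z\big)\circ\Phi^{-1},$$
*with $\sigma,\tau\in C_c^\infty(0,1)$ and displacement at most $2\kappa$.*

*The changes of variables are the identity on any ball $|\xi|\le\theta$ where the given fields vanish.*

*Proof.* (a) Choose $\tilde c\in C_c^\infty(0,1)$ equal to one near $\operatorname{supp}c$. Put
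$$a_1=2c\,\omega^{-1/2}\cos\omega t,\qquad a_2=\tilde c\,\omega^{-1/2}\sin\omega t,\qquad a_3=\frac{c\sin2\omega t}{2\omega},$$
$$Q=\xi-a_1X-a_2Y+\tfrac12a_1^2X'X+a_1a_2Y'X+\tfrac12a_2^2Y'Y-a_3[X,Y].$$
As a function of $\xi$, the difference $Q-\xi$ has fixed bounded support and is $O(\omega^{-1/2})$ in $C^2$. Thus $Q$ is a change of variables for large $\omega$. Along $G+\dot a_1X+\dot a_2Y$, differentiation gives
$$\dot Q=G+(a_1\dot a_2-\dot a_3)[X,Y]+O(\omega^{-1/2})=G+c[X,Y]+O(\omega^{-1/2}).$$
The remainders have fixed bounded support, and the estimates hold in $C^1$ with respect to $\xi$. Composition with $Q^{-1}$ adds a remainder of the same kind. Let $\omega$ be large.

(b) Divide $[0,1]$ into $L$ equal intervals. Choose $\tau\ge0$ with integral $1/L$ over each. Concentrate it so that there is a $\sigma$ with $0\le\sigma\le1$, equal to one on $\operatorname{supp}\tau$, whose support has measure at most $1/L$.

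In the system containing the new term, the variable $\zeta=\Phi^{-\sigma(t)}(\xi)$ obeys
$$\dot\zeta=G+\tau Z+\Delta_1,$$
where $G$ denotes the unchanged terms. The error $\Delta_1$ has fixed bounded support, is bounded in $C^1$ independently of $L$, and vanishes when $\sigma=0$. Hence $\|\Delta_1\|=O(1/L)$.

Put $a(t)=\int_0^t(\tau-1)\,ds$, so that $|a|\le1/L$ and $a(1)=0$. Set $Q=\zeta-aZ(t,\zeta,x^\star)$. This variable obeys the system $G+Z$, up to the transformed $\Delta_1$ and terms of $C^1$ size $O((1+\tau)/L)$. Since $\int_0^1\tau\,dt=1$, the defect has norm $O(1/L)$. The displacement is at most $\kappa+O(1/L)$. ∎

### C. Passing to Unbounded Errors

A *combination* is a finite sum of fields with smooth coefficients depending on $t$. In a *$\theta$-local combination*, the fields are $\theta$-local and the coefficients belong to $C_c^\infty(0,1)$. In an *$r$-remote combination*, the fields are $r$-remote.

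**Lemma 3.** *Let $r'>0$. Each of the following terms can be replaced by a $\theta$-local combination plus an $r'$-remote combination.*

*(a) A term $c(t)Z$, where $c$ is smooth and $Z$ satisfies either hypothesis of Lemma 1. The sum of the displacements can be arbitrarily small.*

*(b) An $r$-remote combination, where $r>0$, $0<\kappa<1$ and $\theta=\kappa^Nr/(8\sqrt N)$. The sum of the displacements is at most $13N2^N\kappa$.*

*On $|\xi|\le\theta$, the system is unchanged and every change of variables is the identity.*

*Proof.* Let $\psi(\xi)\in[0,1]$ be a smooth, compactly supported cutoff equal to one for $|\xi|\le r'$.

(a) By Lemma 1, choose $Z_1\in\mathcal L_\theta$ and $c_1\in C_c^\infty(0,1)$ so that $\|\psi(cZ-c_1Z_1)\|$ is as small as required. Discard this term. Since $(1-\psi)(cZ-c_1Z_1)$ is remote, it remains to replace $c_1Z_1$.

We use induction on the depth of the brackets in $Z_1$. For each of its outermost brackets, the field
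$$[X,Y]-[\psi X,\psi Y]=(1-\psi^2)[X,Y]-\psi(\partial_X\psi)Y+\psi(\partial_Y\psi)X$$
is $r'$-remote. Lemma 2(a) replaces $c_1[\psi X,\psi Y]$ by $\dot a_1\psi X+\dot a_2\psi Y$. Up to remote terms, this is $\dot a_1X+\dot a_2Y$, which has smaller depth.

(b) Multiply the combination by $\psi$, setting aside the $r'$-remote remainder. After discarding an arbitrarily small term, we may assume that its time coefficients belong to $C_c^\infty(0,1)$.

Say that a combination has *type $(S,s)$* if its fields are supported in
$$\{|\xi_l|>s\text{ for every }l\in S\}.$$
With $s_0=r/(2\sqrt N)$, a partition of unity splits our combination into $N$ pieces of types $(\{l\},s_0)$.

Consider a piece of type $(S,s)$ with $\mathscr B\not\subseteq S$. By Definition 2, some $j\in\mathscr B\setminus S$ sees some $l\in S$. Split the piece into two parts, supported in $|\xi_j|>\kappa s$ and in $|\xi_j|<2\kappa s$. The first has type $(S\cup\{j\},\kappa s)$. To the second, apply Lemma 2(b) with
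$$X=3\kappa s\,\beta(2|\xi_l|/s)\,\tilde\psi\,g_j .$$
Here $\tilde\psi$ is a cutoff like $\psi$. It equals one on a ball of radius at least $r'$ whose interior contains every point within distance $3\kappa s$ of the support of the piece.

In unit time, the flow of $X$ moves points by at most $3\kappa s$, and it moves only points with $|\xi|\ge s/2$. The displacement of the step is therefore at most $12\kappa$.

Near the support of the piece, $\Phi^1$ is translation by $3\kappa sg_j$. This translation preserves $B$. The transported part is thus a combination of input fields of type $(S\cup\{j\},\kappa s)$.

After at most $N$ rounds, and at most $N2^N$ uses of Lemma 2(b), every piece has $S\supseteq\mathscr B$. Throughout, $s\ge\kappa^Ns_0=4\theta$. Each auxiliary field $X$ is therefore $\theta$-local plus $r'$-remote, and the fields in the final pieces satisfy the hypothesis of Lemma 1(a). Apply part (a) to them.

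In both parts, every field introduced or discarded vanishes for $|\xi|\le\theta$. This gives the last assertion. ∎

*Proof of Proposition 1.* Choose $\kappa_\nu>0$ with $13N2^N\sum_{\nu\ge1}\kappa_\nu\le\eta/4$. Then choose $r_\nu$ so that
$$\theta_\nu=\kappa_\nu^Nr_\nu/(8\sqrt N)$$
increases to infinity. In particular, $r_\nu\to\infty$.

Start from $F_k$. At stage zero, use Lemma 3(a) to replace $Bk$ by a $0$-local combination plus an $r_1$-remote combination, with displacements summing to at most $\eta/4$. At stage $\nu\ge1$, use Lemma 3(b) to replace the entire $r_\nu$-remote combination by a $\theta_\nu$-local combination plus an $r_{\nu+1}$-remote combination.

By (11), the accumulated defect can be kept below $\eta$ at every stage. The composite displacement is at most $e^{\eta/2}-1\le\eta$.

Let $\tilde k$ be the sum of the feedbacks defining the local combinations. On a bounded set of the arguments of node $i$, only finitely many stages contribute, because $\theta_\nu\to\infty$. Hence $\tilde k$ is admissible and has property 3.

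On each ball in $\xi$, the remote part is eventually zero, so the system is eventually equal to $F_{\tilde k}$. The composite changes of variables are also eventually constant there. Their limit $P$ is thus a smooth family of injective local diffeomorphisms with property 1. Each is proper, since $|P|\ge(1-\eta)|\xi|$, and is therefore a diffeomorphism of $\mathbb R^n$.

The same lower bound holds at every stage, so the inverses and the accumulated defects are eventually constant on each ball as well. Their limit $\Delta=P_*F_{\tilde k}-F_k$ is smooth, and Fatou's lemma gives $\|\Delta\|\le\eta$. ∎

## V. Illustrative Example

Let nodes 1, 2 and 3 have states $p\in\mathbb R^2$, $w\in\mathbb R$ and $z\in\mathbb R^2$, with
$$\dot p=|z|^2p+u_1,\qquad \dot w=u_2,\qquad \dot z=p. \tag{12}$$
The communication graph is $1\leftrightarrow2\leftrightarrow3$, so $\{1,2\}$ is an actuated backbone. Node 1 drives $z$ but cannot see it. The uncontrolled system has solutions that escape in finite time.

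*Theorem 1 applies.* Put $v=p+2z$. The centralized law $u_1=-|z|^2p-5p-6z$, $u_2=-2w$ gives
$$\dot z=-2z+v,\qquad \dot v=-3v,\qquad \dot w=-2w.$$
Its Jacobian $K$ satisfies (4) with $\lambda=1$ and the constant metric $|\delta_z|^2+|\delta_p+2\delta_z|^2+\delta_w^2$. For each $R$, an admissible feedback therefore achieves (2) for all $R$-bounded targets and all initial states.

*No separable CCM exists.* If $W$ is block diagonal, the third diagonal block of (3) at $x=0$, $u=0$ equals $2\lambda W_3(0)$, which is positive definite. Thus [1, Theorem 1] does not apply on any communication graph.

*The clock is needed.* Take the zero target and a time-invariant $C^1$ feedback that respects the graph and fixes the origin. Since $u_2$ is scalar, there is $\delta_z\ne0$ with $\frac{\partial u_2}{\partial z}(0)\delta_z=0$. The vector $(0,0,\delta_z)$ lies in the kernel of the closed-loop Jacobian. Hence the origin is not exponentially stable.

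*The target bound is needed.* Consider the targets $p^\star=0$, $w^\star=0$, $z^\star=(L,0)$, $u^\star=0$, with the only initial error being $p(0)=(1,0)$. Suppose that one admissible feedback achieved (2) with the same $C$ for all $L$. On $[0,1]$, everything seen by node 1 would be bounded independently of $L$, so $|u_1|\le U$ for some constant $U$. For $L>C$ we would then have
$$\frac{d}{dt}|p|\ge(L-C)^2|p|-U .$$
For large $L$ this gives $|p(1)|>C$, a contradiction.

## VI. Conclusions

On a network with an actuated backbone, the unstructured CCM inequality suffices for distributed tracking by smooth memoryless feedback, given a common clock and a bound on the target. The centralized rate is retained from almost every initial state. When the squared distance is smooth or the gain is integrable, it is retained from every initial state, with nearly the centralized overshoot. We have not obtained a uniform overshoot for general metrics, or quantitative bounds on the required gains and frequencies.
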